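# STABILITY AND LIMITING BEHAVIOR OF A REGULARIZED NON-INTERIOR-POINT TRAJECTORY, AND THE COMPLEXITY OF D-STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li introduced a regularized non-interior-point trajectory that exists for every continuous $P_0$-complementarity problem. We ask when its points are stable under Jacobian-free correction, for all homotopy data and all positive diagonal step sizes. For linear problems we prove that deciding this is complete for the universal theory of the reals, $\forall\mathbb R$. This remains true for $P$-matrices in $P_*(\tau)$, for any fixed $\tau>0$. The same construction determines the complexity of D-stability, whose characterization has been sought since 1958: D-stability, D-semistability, and total stability of rational matrices are $\forall\mathbb R$-complete. It also shows that deciding whether the complex structured singular value exceeds one is $\exists\mathbb R$-complete. On the positive side, for every continuous $P_0$-function and almost every constant perturbation of it, the entire trajectory converges if and only if the problem is solvable.

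**Key words.** Complementarity problems, non-interior-point methods, $P_0$-functions, $P_*$-matrices, D-stability, structured singular value, existential theory of the reals

**AMS subject classifications.** 90C33, 15A18, 68Q17, 93D09

## 1. Introduction

For a continuous map $f:R^n\to R^n$, the complementarity problem CP$(f)$ asks for $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$
The map is a $P_0$-function if any two distinct points $x,x'$ admit an index $k$ with $x_k\ne x'_k$ and $(x_k-x'_k)(f_k(x)-f_k(x'))\ge0$. A real matrix $M$ is a $P$-matrix if $\max_k x_k(Mx)_k>0$ for all real $x\ne0$. It belongs to $P_*(\tau)$ if
$$x^TMx+\tau\sum_k\max\{x_k(Mx)_k,0\}\ge0\qquad\text{for all }x\in R^n.$$
The matrices in $P_*(0)$ are called monotone.

Non-interior-point methods go back to Chen and Harker [7]. Zhao and Li [22] added a diagonal Tikhonov term to the homotopy of Hotta and Yoshise [13]. Their trajectory exists for every continuous $P_0$-function, without strict feasibility. They proved that it is bounded under a properness condition and convergent in certain special cases. They also noted that it can diverge for a solvable $P_0$-problem.

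Two questions matter for a method built on this trajectory: how its points can be computed, and when they converge. For differentiable $f$, the $P_0$ property makes the Jacobian of the homotopy nonsingular, as a Newton corrector requires. A corrector that only moves each variable against its own residual needs the Jacobian to be *stable*, meaning that all its eigenvalues have positive real parts. For affine $f$ with matrix $M$, this leads to the following requirement (Lemma 2.2).

**CONDITION 1.1.** *$DM+E$ is stable for all positive diagonal matrices $D$ and $E$.*

This is a regularized form of a classical notion. A matrix $M$ is *D-stable* if $DM$ is stable for every positive diagonal $D$. It is *D-semistable* if no such $DM$ has an eigenvalue with negative real part. It is *totally stable* if all its principal submatrices are D-stable. All these properties follow from the complex analogue of the $P$ property.

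**CONDITION 1.2.** *For every complex $v\ne0$ there is an index $k$ with $\operatorname{Re}\,\bar v_k(Mv)_k>0$.*

The problem of characterizing D-stability dates from Arrow and McManus [3]. There are explicit criteria in small orders, such as Cain's for order three [5], and many sufficient conditions; see Kushel's survey [16]. Chen, Fan, and Yu [8] expressed D-stability through Doyle's structured singular value [10]. That quantity is NP-hard to compute [4, 19], but this does not imply that D-stability is hard. To our knowledge, the complexity of D-stability has not been determined. In comparison, recognizing $P$-matrices and $P_0$-matrices is coNP-complete (Coxson [9], Tseng [20]).

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. It contains NP. The complements of these problems form $\forall\mathbb R$; see [18].

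Our main result, Theorem 4.1, converts a polynomial system into a $P$-matrix in $P_*(\tau)$, for any fixed $\tau>0$. The matrix satisfies Condition 1.2 if the system is unsolvable. It is not even D-semistable if the system is solvable. Hence every property between these two is $\forall\mathbb R$-hard. For fixed $\tau$, the linear complementarity problems themselves are solvable in polynomial time [15]; see [11] for a recent extension. The difficulty therefore belongs to stability alone.

For the second question, Theorem 5.1 shows that the divergence noted in [22] is exceptional. For each continuous $P_0$-function $f$ and almost every $\omega\in R^n$, the whole trajectory for $f+\omega$ converges whenever CP$(f+\omega)$ has a solution.

Several ingredients are borrowed. Semidefinite Lyapunov forms were applied to D-stability by Carlson, Datta, and Johnson [6]. Encoding arithmetic by plane configurations follows von Staudt and Mnëv [17]. Repeated squaring is a standard way to simulate an infinitesimal [18]. What we add is a realization of such configurations as eigenvectors, with a destabilizing term whose size is limited by the configuration itself. The degree argument in Theorem 5.1 follows Gowda and Sznajder [12], and its monotone antecedent is Zarantonello's theorem [21].

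Section 2 describes the trajectory and its correctors. Section 3 gives the encoding, and section 4 proves the main theorem. Section 5 treats the limit of the trajectory, and section 6 concludes.

*Notation.* We write $i=\sqrt{-1}$, $e$ for the all-ones vector, and $e_h$ for a coordinate vector. Norms are Euclidean. Powers, roots, moduli, and minima of vectors are taken componentwise.

## 2. The trajectory and its correctors

Fix $p>0$ and $q\ge1$. For data $(a,b,c)\in R^{3n}$ with $a>0$, and for $\theta\in[0,1]$, put
$$y(x,\theta)=f(x)+\theta^p\operatorname{diag}(a^p)x+\theta c,$$
$$\mathcal Y(x,\theta)=x+y(x,\theta)-\sqrt{(x-y(x,\theta))^2+4\theta^qa^q}-\theta b.$$
The zeros of $\mathcal Y(x,0)=2\min\{x,f(x)\}$ are the solutions of CP$(f)$.

**LEMMA 2.1** ([22, Lemma 2.1 and Theorem 4.2(i)]). *If $f$ is a continuous $P_0$-function, then $\mathcal Y(\cdot,\theta)$ has exactly one zero $x(\theta)$ for each $\theta\in(0,1]$.*

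For a positive diagonal matrix $S$, consider the corrector
$$\dot x=-S\,\mathcal Y(x,\theta).\tag{2.1}$$
We call a zero of $\mathcal Y(\cdot,\theta)$ *stable* if $S\mathcal Y'$ is stable there for every such $S$, where $\mathcal Y'$ is the Jacobian in $x$. When $\mathcal Y$ is smooth near the zero, this says that the flow (2.1) is locally exponentially stable for all $S$. Its explicit Euler discretization then converges locally for sufficiently small steps.

**LEMMA 2.2.** *Let $f(x)=Mx+\omega$ be a $P_0$-function. The points $x(\theta)$ are stable for all data $(a,b,c)$ and all $\theta\in(0,1]$ if and only if $M$ satisfies Condition 1.1.*

*Proof.* Let $U=\theta^p\operatorname{diag}(a^p)$. Let $\Delta$ be diagonal with entries
$$\Delta_{kk}=\frac{x_k-y_k}{\sqrt{(x_k-y_k)^2+4\theta^qa_k^q}}\in(-1,1).$$
Then $\mathcal Y'=(I-\Delta)+(I+\Delta)(M+U)$. Thus $S\mathcal Y'$ has the form $DM+E$ with $D,E$ positive diagonal.

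Conversely, let $D,E$ be given and fix $\theta$. Choose $a$ so that $U=D^{-1}E/2$, and set
$$\Delta=(I-U)(I+U)^{-1},\qquad S=D(I+\Delta)^{-1}.$$
Take $x=0$ and choose $y$ to produce this $\Delta$. Then choose $c$ so that $y(0,\theta)=y$, and $b$ so that $\mathcal Y(0,\theta)=0$. At this trajectory point, $S\mathcal Y'=D(M+2U)=DM+E$. □

**LEMMA 2.3.** *Condition 1.2 implies Condition 1.1 and total stability. Monotonicity implies Condition 1.1. Condition 1.1 implies D-semistability.*

*Proof.* Suppose $(DM+E)v=\lambda v$, where $v\ne0$, $\operatorname{Re}\lambda\le0$, and $E$ is nonnegative diagonal. Then
$$\operatorname{Re}\,\bar v_k(Mv)_k=\frac{\operatorname{Re}\lambda-E_{kk}}{D_{kk}}|v_k|^2\le0\qquad\text{for all }k.$$
This violates Condition 1.2. For a principal submatrix, extend the eigenvector by zeros and argue in the same way. If $E$ is positive, the sum over $k$ is negative, which violates monotonicity. The last assertion follows by letting $E\to0$. □

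**EXAMPLE 2.1.** The matrix
$$M=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix}$$
has positive principal minors and two eigenvalues with real part $-1/2$. Its trajectories exist, but some of them contain unstable points.

## 3. Polynomial systems as eigenvector problems

An instance $\Phi$ of the problem ETR-INV is a finite set of equations of the forms $\alpha=1$, $\alpha+\alpha'=\alpha''$, and $\alpha\alpha'=1$. It is *solvable* if it has a solution with all unknowns in $[1/2,2]$. Abrahamsen, Adamaszek, and Miltzow [2] proved that deciding solvability is $\exists\mathbb R$-complete.

We use a special case of a theorem of Jeronimo, Perrucci, and Tsigaridas [14, Theorem 1.1]. Let $g$ be an integer polynomial of degree at most four in $r_0\ge2$ variables. Suppose its coefficients are bounded in modulus by $H\ge\max\{12,6r_0\}$. If $g$ is positive on $[-12,12]^{r_0}$, then on this box
$$g\ge(16H4^{r_0})^{-r_08^{r_0}}.\tag{3.1}$$

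For a system of equations, $\operatorname{res}(\alpha)$ denotes the largest absolute residual at $\alpha$.

**LEMMA 3.1.** *From $\Phi$ one can construct in polynomial time a system $\Sigma$ in unknowns $\alpha_1,\dots,\alpha_r$, with $\alpha_0:=1$, having the following properties. It consists of products $\alpha_j\alpha_k=\alpha_l$ and homogeneous linear equations in $\alpha_0,\dots,\alpha_r$ with integer coefficients of modulus at most $9$. Moreover:*

*(i) if $\Phi$ is solvable, then $\Sigma$ has a solution in $(0,11)^r$ with $\alpha_r\le1/8$;*

*(ii) if $\Phi$ is unsolvable, then $\operatorname{res}(\alpha)>|\alpha_r|/100$ for every $\alpha\in[-12,12]^r$.*

*Proof.* Keep the equations of $\Phi$. For each of its unknowns $\alpha$, add four new unknowns and the equations
$$\rho=\sigma^2,\quad 2\alpha+8\sigma-2\rho-9=0,\qquad \rho'=\sigma'^2,\quad \alpha+\rho'-4\sigma'+2=0.$$
They say that $\alpha-\frac12=(\sigma-2)^2$ and $2-\alpha=(\sigma'-2)^2$. If $\Phi$ is unsolvable, the enlarged system has no real solution. If $\Phi$ is solvable, taking $\sigma,\sigma'\ge2$ gives a solution with all values in $(0,11)$.

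Let this system have $r_0$ unknowns and $m_0$ equations. Let $g$ be its sum of squared residuals, choose $H$ as above, and put
$$\ell=6r_0+\lceil\log_2(m_0H)\rceil,\qquad \gamma_s=8^{-2^s}.$$
If $\Phi$ is unsolvable, (3.1) gives $g>m_0\gamma_\ell^2$ on the box. Hence some residual exceeds $\gamma_\ell$ at each point of the box.

Complete $\Sigma$ with the equations
$$8\beta_0=1,\qquad \beta_{s+1}=\beta_s^2\quad(0\le s<\ell),$$
and number the unknowns so that $\alpha_r=\beta_\ell$. Setting $\beta_s=\gamma_s$ proves (i).

Now let $\alpha\in[-12,12]^r$ satisfy $\eta:=\operatorname{res}(\alpha)\le|\alpha_r|/100$. Then $\eta<1/8$. We have $|\beta_s|\le\gamma_s+2\eta$ for all $s$, by induction, since
$$(\gamma_s+2\eta)^2+\eta=\gamma_{s+1}+\eta(4\gamma_s+4\eta+1)\le\gamma_{s+1}+2\eta.$$
Thus $100\eta\le\gamma_\ell+2\eta$, and so
$$\eta\le\gamma_\ell,\qquad|\alpha_r|\le3\gamma_\ell.\tag{3.2}$$
This is impossible when $\Phi$ is unsolvable, which proves (ii). □

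We next express $\Sigma$ by right angles in the complex plane. Introduce complex unknowns $X_j,Y_j,W_j$ for $0\le j\le r$. Form the following pairs $(z,w)$ of linear forms. Types 1–6 are included for every $j$, and type 7 for every product $\alpha_j\alpha_k=\alpha_l$ in $\Sigma$. The last column is used in Lemma 3.2.

| Type | $z$ | $w$ | $t$ |
|---|---|---|---|
| 1 | $X_j$ | $Y_0$ | $1/\alpha_j$ |
| 2 | $X_0$ | $Y_j$ | $\alpha_j$ |
| 3 | $X_j+Y_j$ | $Y_j-X_j$ | $1$ |
| 4 | $X_0+Y_0$ | $Y_j-X_j$ | $\alpha_j$ |
| 5 | $X_j$ | $W_j-X_j$ | $\sqrt{(11-\alpha_j)/\alpha_j}$ |
| 6 | $11X_0-W_j$ | $W_j$ | $\sqrt{\alpha_j/(11-\alpha_j)}$ |
| 7 | $X_0+Y_k$ | $Y_j-X_l$ | $\alpha_j$ |

Let there be $m$ pairs. Give each pair two coordinates of its own, obtaining a vector $v=(z,w)\in\mathbb C^{2m}$. Identify $X_j$ with the $z$-coordinate of its type 1 pair. Identify $Y_j$ and $W_j$ with the $w$-coordinates of their type 2 and type 6 pairs.

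Define an integer matrix $B$ with two kinds of rows:

- for each remaining coordinate, that coordinate minus the form assigned to it in the table;
- for each linear equation of $\Sigma$, its linear form with $X_j$ in place of $\alpha_j$.

Put
$$J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad A=J+B^TB.\tag{3.3}$$
Then $Jv=(w,-z)$ and $\operatorname{Re}v^*Av=\|Bv\|^2$. In particular, $A$ is monotone.

**LEMMA 3.2.** *If $\alpha\in(0,11)^r$ solves $\Sigma$, then $DA$ has the eigenvalue $i$ for some positive diagonal $D$. The entry of $D$ at the coordinate $X_r$ can be taken to be $\alpha_r$.*

*Proof.* Set
$$X_j=\alpha_j,\qquad Y_j=i\alpha_j,\qquad W_j=\alpha_j+i\sqrt{\alpha_j(11-\alpha_j)},$$
and fill in the other coordinates from the table. Then $Bv=0$. Substitution shows that each pair satisfies $w=itz$, with the positive number $t$ listed in the table. Let $T$ be the diagonal matrix of these numbers, and let $D=\operatorname{diag}(T^{-1},T)$. Then
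$$DAv=(T^{-1}w,-Tz)=iv.\qquad\square$$

We need a converse in which the error is linear. Let $N\ge2$ bound the numbers of rows and columns of $B$.

**LEMMA 3.3.** *There is an absolute positive integer $c_0$ such that the following holds with $K=N^{c_0}$. Suppose that*
$$\|v\|=1,\qquad\|Bv\|\le\delta,\qquad|\operatorname{Re}\bar z_\nu w_\nu|\le\delta\ \ (1\le\nu\le m),\qquad0\le\delta\le1/K.$$
*Then $|X_0|\ge1/K$ and $|\operatorname{Im}(Y_0/X_0)|\ge1/2$. The numbers $\alpha_j=\operatorname{Re}(X_j/X_0)$ satisfy*
$$|\alpha_j|\le12,\qquad|X_j/X_0-\alpha_j|\le K\delta,\qquad\operatorname{res}(\alpha)\le K\delta.$$
*In particular, $v$ is not real.*

*Proof.* In this proof, $C$ and the constants in $O(\cdot)$ are bounded by fixed powers of $N$.

Each coordinate differs from its form by at most $\delta$. Hence $\operatorname{Re}\bar zw=O(\delta)$ also holds for the forms in the table. Types 6, 5, and 3 give, respectively,
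$$|W_j|^2\le11|X_0||W_j|+C\delta,\qquad|X_j|^2\le|X_j||W_j|+C\delta,\qquad|Y_j|^2=|X_j|^2+O(\delta).$$
Therefore $|W_j|,|X_j|,|Y_j|\le11|X_0|+C\sqrt\delta$. It follows that $1=\|v\|\le C(|X_0|+\sqrt\delta)$, and so $|X_0|\ge1/C$ when $c_0$ is large enough.

Divide $v$ by $X_0$. All errors remain $O(\delta)$, and now $X_0=1$ and $|X_j|,|Y_j|\le12$. Type 2 gives $\operatorname{Re}Y_j=O(\delta)$. Type 3 with $j=0$ then gives $Y_0=\pm i+O(\delta)$. Conjugation affects neither the hypotheses nor the conclusions, so we may assume the plus sign.

Type 1 gives $\operatorname{Im}X_j=O(\delta)$, and type 4 gives $\operatorname{Im}Y_j-\alpha_j=O(\delta)$. Thus
$$X_j=\alpha_j+O(\delta),\qquad Y_j=i\alpha_j+O(\delta).$$
Type 7 now yields
$$\alpha_j\alpha_k-\alpha_l=\operatorname{Re}\big[(1-i\alpha_k)(i\alpha_j-\alpha_l)\big]=O(\delta).$$
The linear equations of $\Sigma$ have residual $O(\delta)$, because they are rows of $B$. Choosing $c_0$ large enough for these finitely many estimates completes the proof. □

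## 4. Stability of the trajectory

Since $A$ is monotone, it satisfies Condition 1.1. To make instability possible, we subtract a small term at the coordinate $X_r$. In a destabilizing eigenvector this coordinate must be doubly exponentially small. The error that the new term permits is then too small to create a false solution.

**THEOREM 4.1.** *Fix a rational $\tau\in(0,1]$. From an instance $\Phi$ of ETR-INV one can construct in polynomial time a rational matrix $M$ such that:*

*(i) $M$ is a $P$-matrix in $P_*(\tau)$;*

*(ii) if $\Phi$ is unsolvable, then $M$ satisfies Condition 1.2;*

*(iii) if $\Phi$ is solvable, then $M$ is not D-semistable.*

*Proof.* Let $h$ be the index of the coordinate $X_r$. Take a fixed integer power $L$ of $N$ with $L\ge K(\|B\|+3)$. Set $\varepsilon=\tau/(200L)$ and
$$M=\begin{pmatrix}A+(1-\varepsilon^2)e_he_h^T&-e_h\\-e_h^T&1\end{pmatrix}.\tag{4.1}$$

We first derive estimates used in both (i) and (ii). For a nonzero complex vector $u=(v,\xi)$, where $\xi\in\mathbb C$, put
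$$\pi_k=\operatorname{Re}\,\bar u_k(Mu)_k,\qquad\Pi=\sum_k\max\{\pi_k,0\},\qquad\delta_0=\sqrt{\Pi+\varepsilon^2|X_r|^2}.$$
From (4.1),
$$\sum_k\pi_k=\|Bv\|^2+|\xi-X_r|^2-\varepsilon^2|X_r|^2.\tag{4.2}$$
If $v=0$, this sum is positive, and the inequalities required in (i) and (ii) hold for $u$. We may therefore assume $\|v\|=1$.

Equation (4.2) gives $\|Bv\|\le\delta_0$ and $|\xi-X_r|\le\delta_0$. The negative terms $\pi_k$ have total modulus $\Pi-\sum_k\pi_k\le\delta_0^2$. Hence $|\pi_k|\le\delta_0^2$ for every $k$. The first $2m$ coordinates of $Mu$ are
$$Jv+B^TBv+(X_r-\xi-\varepsilon^2X_r)e_h,\tag{4.3}$$
and this vector differs from $Jv$ by at most $(\|B\|+2)\delta_0$. If $\delta_0\le1/L$, we obtain
$$|\operatorname{Re}\bar z_\nu w_\nu|\le(\|B\|+3)\delta_0\qquad\text{for all }\nu.$$
Consequently,
$$\delta_0\le1/L\quad\Longrightarrow\quad\text{Lemma 3.3 applies with }\delta=L\delta_0/K.\tag{4.4}$$

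(i) Let $u$ be real. Lemma 3.3 and (4.4) force $\delta_0>1/L$. Thus $\Pi>L^{-2}-\varepsilon^2\ge L^{-2}/2$, so $M$ is a $P$-matrix. Moreover,
$$u^TMu+\tau\Pi\ge-\varepsilon^2+\frac{\tau}{2L^2}\ge0.$$

(ii) Suppose that $u$ violates Condition 1.2. Then $\Pi=0$ and $\delta_0=\varepsilon|X_r|\le1/L$. Apply (4.4). Since $|X_0|\le1$, we have
$$K\delta=L\varepsilon|X_r|\le\frac{|X_r/X_0|}{200}.$$
Lemma 3.3 gives $|X_r/X_0|\le|\alpha_r|+K\delta$. Hence
$$|X_r/X_0|\le2|\alpha_r|,\qquad\operatorname{res}(\alpha)\le K\delta\le\frac{|\alpha_r|}{100}.\tag{4.5}$$
By Lemma 3.1(ii), $\Phi$ is solvable.

(iii) Take $\alpha$ from Lemma 3.1(i) and $D$ from Lemma 3.2. For real $\sigma$ and complex $s$, let
$$F(\sigma,s)=\det\big(A+(\sigma-i)D^{-1}+s\,e_he_h^T\big).$$
This polynomial is affine in $s$, and $F(0,0)=0$.

We claim that $F(0,1)\ne0$. Suppose that the corresponding matrix has a unit null vector $v$. Taking the real part of its quadratic form gives $\|Bv\|^2+|X_r|^2=0$. Hence $Jv=iD^{-1}v$, so every pair satisfies $w=itz$ with $t>0$. The type 1 pair with $j=r$ gives $Y_0=0$. This contradicts Lemma 3.3 with $\delta=0$, and the claim follows.

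Thus $F(\sigma,\cdot)$ has a root $s(\sigma)$ that is smooth near $\sigma=0$, with $s(0)=0$. Write $\zeta=\sigma-i$, and consider the following complex equation in two real unknowns $g_1,g_2$:
$$g_1\zeta+\frac{g_2\zeta}{1+g_2\zeta}-\varepsilon^2=\frac{\zeta}{\alpha_r}+s(\sigma).\tag{4.6}$$
At $\sigma=0$, its real and imaginary parts are equivalent to
$$\frac{g_2^2}{1+g_2^2}=\varepsilon^2,\qquad g_1+\frac{g_2}{1+g_2^2}=\frac1{\alpha_r}.$$
These equations have the positive solution
$$g_2=\frac{\varepsilon}{\sqrt{1-\varepsilon^2}},\qquad g_1=\frac1{\alpha_r}-\varepsilon\sqrt{1-\varepsilon^2},$$
and their Jacobian in $(g_1,g_2)$ is nonsingular there. By the implicit function theorem, (4.6) has a positive solution for some $\sigma>0$.

Form a positive diagonal matrix $G$ from $D^{-1}$ by replacing its $h$th entry $1/\alpha_r$ with $g_1$ and appending $g_2$. A Schur complement with respect to the last coordinate, together with (4.6), gives
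$$\det(M+\zeta G)=(1+g_2\zeta)\,F(\sigma,s(\sigma))=0.$$
Therefore $G^{-1}M$ has the eigenvalue $-\sigma+i$, whose real part is negative. □

**COROLLARY 4.1.** *Fix $\tau>0$. Every matrix property that follows from Condition 1.2 and implies D-semistability is $\forall\mathbb R$-hard, even for rational $P$-matrices in $P_*(\tau)$. In particular, the following properties are $\forall\mathbb R$-complete, with or without this restriction:*

*(i) Condition 1.1, which expresses the stability of all trajectories as in Lemma 2.2;*

*(ii) D-stability;*

*(iii) D-semistability;*

*(iv) total stability.*

*Proof.* The classes $P_*(\tau)$ increase with $\tau$, so we may assume that $\tau$ is rational and at most one. Hardness then follows from Theorem 4.1 and Lemma 2.3.

Failure of (i), (ii), or (iii) asserts the existence of positive diagonal matrices, an eigenvalue $\lambda$, and an eigenvector, with a sign condition on $\operatorname{Re}\lambda$. Failure of (iv) asserts the existence of a positive diagonal $D$, a vector $v\ne0$, and $\lambda$ with $\operatorname{Re}\lambda\le0$ such that
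$$v_k\big((DMv)_k-\lambda v_k\big)=0\qquad\text{for all }k.$$
After separating real and imaginary parts, these are existential real sentences of polynomial size. □

Condition 1.2 is an open condition, by compactness of the unit sphere. The hardness statement therefore also covers membership in the interior of the set of D-stable matrices, which is Abed's strong D-stability [1].

For a square matrix $Q$, let $\mu(Q)$ be the largest $t\ge0$ such that $|Qu|\ge t|u|$ for some complex $u\ne0$. This is the structured singular value for independent complex scalar uncertainties. Its reciprocal is the least norm of a complex diagonal $\Delta$ for which $I-\Delta Q$ is singular.

**COROLLARY 4.2.** *For real rational $Q$, deciding whether $\mu(Q)>1$ is $\exists\mathbb R$-complete. The same holds for $\mu(Q)\ge1$.*

*Proof.* Membership follows from the definition. For hardness, take $M$ from Theorem 4.1 and put $Q=(I-M)(I+M)^{-1}$. The inverse exists because $M$ is a $P$-matrix. For $u=(I+M)v$,
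$$|u_k|^2-|(Qu)_k|^2=4\operatorname{Re}\,\bar v_k(Mv)_k.$$
Thus Condition 1.2 gives $\mu(Q)<1$.

If instead $DMv=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda<0$, then $|(Qu)_k|>|u_k|$ wherever $v_k\ne0$. Both sides vanish at the other indices. Hence $\mu(Q)>1$. □

The construction also has a consequence that needs no complexity assumption.

**COROLLARY 4.3.** *Fix $\tau>0$. For all large $\ell$ there is a $P$-matrix $M\in P_*(\tau)$ of order $O(\ell)$ that is not D-semistable, although $DM$ is stable for every positive diagonal $D$ with*
$$\frac{\max_kD_{kk}}{\min_kD_{kk}}<\frac{8^{2^\ell}}{12}.$$

*Proof.* Use the instance $\Phi=\{\alpha=1\}$ with a squaring chain of length $\ell$. The proofs of Theorem 4.1(i) and (iii), and of (3.2) and (4.5), hold for every chain length.

Suppose $DMu=\lambda u$ with $u\ne0$ and $\operatorname{Re}\lambda\le0$, normalized as before. By (4.5) and (3.2), $|X_r|\le6\gamma_\ell|X_0|$. In particular $\delta_0\le6\gamma_\ell$.

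By (4.3), the entries of $Mu$ at the coordinates $X_0$ and $X_r$ both differ from $Y_0$ by at most $(\|B\|+3)\delta_0$. Also $|Y_0|\ge1/(2K)$. For large $\ell$, these two entries are therefore nonzero and within a factor two in modulus. Since $D_{kk}=|\lambda||u_k|/|(Mu)_k|$, the corresponding entries of $D$ have ratio at least $1/(12\gamma_\ell)$. □

## 5. Limiting behavior of the trajectory

We return to nonlinear maps. The next theorem assumes no differentiability, strict feasibility, or properness.

**THEOREM 5.1.** *Let $f:R^n\to R^n$ be a continuous $P_0$-function. There is a Lebesgue null set $Z$, depending only on $f$, such that the following hold for every $\omega\notin Z$ and every choice of $p,q,a,b,c$.*

*(i) CP$(f+\omega)$ has at most one solution.*

*(ii) If it has a solution $x^*$, then the trajectory for $f+\omega$ satisfies $x(\theta)\to x^*$ as $\theta\to0$. Otherwise $\|x(\theta)\|\to\infty$.*

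*Proof.* We use induction on $n$. For an index $k$ and a rational $s>0$, let $Z_{k,s}$ be the set of $\omega$ for which CP$(f+\omega)$ has a solution with $x_k=s$. It is the image of the closed set
$$\{(x,y)\ge0:\ x^Ty=0,\ x_k=s\}$$
under $(x,y)\mapsto y-f(x)$. It is therefore $\sigma$-compact and measurable.

Fixing $x_k=s$ and deleting $f_k$ gives a continuous $P_0$-function in $n-1$ variables. By induction, for almost every $(\omega_j)_{j\ne k}$, its complementarity problem has at most one solution. This is trivially true when $n=1$. Since $s>0$, complementarity then leaves at most one possible value $\omega_k=-f_k(x)$. Fubini's theorem shows that $Z_{k,s}$ is null. Let $Z$ be the union of these countably many sets.

Fix $\omega\notin Z$, and put $\varphi(x)=\min\{x,f(x)+\omega\}$. Every solution $x^*$ lies in arbitrarily small open boxes $\Omega$ whose faces are at negative or positive rational levels. There is no zero of $\varphi$ on the boundary of such a box.

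For $t>0$, define
$$\varphi_t(x)=\min\{x,\ f(x)+\omega+t(x-x^*)\}.$$
This map vanishes at $x^*$. It is also injective. Indeed, for two distinct points, at the index supplied by the $P_0$ property, both arguments of the minimum change strictly in the same direction.

A continuous injection has Brouwer degree $\pm1$ around its zero, and degree is unchanged by sufficiently small uniform perturbations. Letting $t\to0$, we obtain $\deg(\varphi,\Omega,0)=\pm1$. We also obtain $\deg(\varphi,\Omega',0)=0$ for every such box $\Omega'$ whose closure excludes $x^*$. A small box around a second solution would thus have both degree zero and degree $\pm1$. This proves (i).

As $\theta\to0$, the maps $\mathcal Y(\cdot,\theta)$ for $f+\omega$ converge to $2\varphi$ uniformly on compact sets. Their degree on $\Omega$ is eventually nonzero, so Lemma 2.1 gives $x(\theta)\in\Omega$. Hence $x(\theta)\to x^*$. Finally, every finite accumulation point of $x(\theta)$ as $\theta\to0$ is a zero of $\varphi$, which proves the last assertion. □

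Even when the trajectory converges and all its points are stable, its limit need not be stable. Deciding whether it is remains $\forall\mathbb R$-complete for monotone problems.

**THEOREM 5.2.** *D-stability is $\forall\mathbb R$-complete for monotone integer $P$-matrices $A$. For such a matrix and $f(x)=A(x-e)$, every trajectory consists of stable points and converges to $e$. The limit is a stable zero of $\mathcal Y(\cdot,0)$ if and only if $A$ is D-stable.*

*Proof.* Take $A$ from (3.3). Suppose that a unit vector $v$ has $\operatorname{Re}\bar v_k(Av)_k\le0$ for all $k$. These numbers sum to $\|Bv\|^2$. Hence they all vanish, $Bv=0$, and Lemma 3.3 applies with $\delta=0$.

Such a vector cannot be real, so $A$ is a $P$-matrix. If $\Phi$ is unsolvable, Lemma 3.1(ii) excludes such a vector altogether, and $A$ is D-stable by Lemma 2.3. If $\Phi$ is solvable, Lemma 3.2 shows that $A$ is not D-stable. Membership was proved in Corollary 4.1.

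Now let $A$ be any monotone $P$-matrix. Its trajectory points are stable by Lemmas 2.2 and 2.3. Near $e$ we have $\mathcal Y(x,0)=2A(x-e)$, which has nonzero local degree. The last paragraph of the preceding proof gives convergence to $e$, and the same formula gives the stability criterion. □

## 6. Final remarks

For the trajectory of Zhao and Li, the $P_0$ property guarantees existence. Outside a null set of constant perturbations, it also guarantees convergence whenever there is a solution. The exceptional set cannot be removed, as the example discussed in [22, section 6] shows.

Stability is harder to certify. Failure of the $P_0$ property is witnessed by a negative principal minor. Failure of Condition 1.1, or of D-stability, has no polynomial-size, polynomial-time verifiable certificates unless $\mathrm{NP}=\exists\mathbb R$. Neither property has a polynomial-time test unless $\mathrm P=\exists\mathbb R$, which would imply $\mathrm P=\mathrm{NP}$.

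These hardness results concern local stability required for all positive diagonal step sizes, with the dimension part of the input. They do not bound the cost of following one prescribed trajectory by Newton's method.
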